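# Mean-Variance Models Nearly Minimize VaR and CVaR in Large Non-Gaussian Markets with Random Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For normal returns, the Minimum Value-at-Risk (VaR), Minimum Conditional Value-at-Risk (CVaR), and Minimum Variance approaches select the same portfolio at a given mean return. We show that an approximate form of this equivalence holds in large markets without normality, if the covariance matrix is modified. The only assumption on the $n$ returns is a bound on a moment of order $q>2$ of standardized portfolios.

First, let the vector of expected returns be drawn from a normal distribution with covariance proportional to that of the returns, and let the constraints be linear equalities. Then, with exponentially high probability, every portfolio of bounded volatility is almost dominated, in first-order stochastic dominance, by the solution of one of a bounded number of mean-variance models fixed in advance. One such model nearly minimizes VaR, with a small slack in the confidence level, and another nearly minimizes CVaR.

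Second, for CVaR and $q=3$, we allow an arbitrary closed convex set of trades. The expected returns and initial positions may be Lipschitz functions of $s$ normal factors. Two smoothed CVaR problems then determine one mean-variance model which solves a new instance with expected error $O(\sqrt n/s)$, in addition to a prescribed smoothing error. An example with options shows that the threshold $s\asymp\sqrt n$ is sharp.

## 1 Introduction

This paper studies how far the minimization of tail risk can depart from mean-variance optimization [14]. Uryasev and Rockafellar [20] reduced the minimization of CVaR to convex programming. Their Proposition 4.1 states that for normal losses, a confidence level above one half, and an active constraint on the mean, the Minimum CVaR, Minimum VaR, and Minimum Variance portfolios coincide. For a portfolio of options, they noted that CVaR and variance may lead to quite different solutions.

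The equivalence is known to extend to elliptical distributions [7]. For convex risk measures it extends to normal mean-variance mixtures, after a change of the mean vector [18]. Exact results of this kind require special distributions, see Ross [16] and Chamberlain [4]. Samuelson [17] justified mean-variance analysis approximately, in the limit of small risks. We consider a different limit, in which the number of instruments is large. The returns may be skewed, heavy-tailed, and nonlinearly dependent, and the optimal loss need not be close to normal. We show that:

- with linear equality constraints and normally distributed forecasts, mean-variance rules nearly dominate all portfolios of bounded volatility, which covers the nonconvex VaR problem (Theorem 3.1, Proposition 4.1);
- with convex constraints and bounded third moments, one mean-variance model nearly solves a Lipschitz family of CVaR problems driven by $s\gg\sqrt n$ normal factors (Theorem 3.2);
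- the last statement fails for the hedging of stocks with options when $s=O(\sqrt n)$ (Proposition 4.2).

The closest probabilistic results concern random projections. Sudakov [19] and Diaconis and Freedman [6] showed, under mild conditions, that most projections of a high-dimensional vector are nearly normal, or nearly scale mixtures of normals. Hall and Li [9] showed that regressions on most projections are nearly linear when the length of the vector is concentrated. We do not assume this concentration. Also, an optimizer searches over all portfolios after seeing the forecast, so we must describe the loss distributions of all portfolios simultaneously. To our knowledge, such a description and the resulting equivalences are new.

The proofs borrow several methods. Lemma 3.2 adapts the PAC-Bayesian argument by which Aden-Ali [1] sharpened an estimate of Latała [12]. The greedy decomposition follows the idea of Frieze and Kannan [8]. Theorem 3.2 iterates the Poincaré inequality in the spirit of Chatterjee [5], with a matrix moment bound of the kind developed by Huang and Tropp [10].

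## 2 Approach

Let $y\in\mathbb R^n$ be the vector of returns, with mean $m$ and nonsingular covariance matrix $V$. We change coordinates so that $V=I$. The standard deviation of a portfolio $x$ is then its Euclidean norm $|x|$. With $Z=m-y$, the loss equals
$$f(x)=\langle Z-m,x\rangle,\qquad \mathbb EZ=0,\qquad \mathbb EZZ^T=I .$$
The distribution of $Z$ is fixed. The *forecast* $m$ changes from one problem to another, independently of $Z$, and is known when $x$ is chosen. Loss distributions are always taken with $m$ fixed. We assume that, for some $q>2$ and $K\ge1$,
$$\big(\mathbb E|\langle Z,x\rangle|^q\big)^{1/q}\le K|x|\quad\text{for all }x. \tag{1}$$
This holds with $K$ independent of $n$ for independent factors with bounded $q$-th moments, log-concave distributions, Student distributions with a fixed number of degrees of freedom above $q$, and quadratic functions of normal risk factors.

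Denote by $\mathrm{VaR}_\beta(U)$ the lower $\beta$-quantile of a random variable $U$. By [20, 15],
$$\mathrm{CVaR}_\beta(U)=\frac1{1-\beta}\int_\beta^1\mathrm{VaR}_t(U)\,dt=\min_\alpha\Big\{\alpha+\frac{\mathbb E(U-\alpha)^+}{1-\beta}\Big\},\tag{2}$$
and the minimum is attained at $\alpha=\mathrm{VaR}_\beta(U)$. We abbreviate $\mathrm{CVaR}_\beta(f(x))$ to $\mathrm{CVaR}_\beta(x)$, and similarly for VaR.

A *mean-variance model* is a positive definite matrix $W$ together with a vector $c$. Given a forecast and a feasible set $X$, it selects the solution of
$$\tfrac12\langle x,Wx\rangle-\langle m+c,x\rangle\ \to\ \min_{x\in X}. \tag{3}$$
The model must be fixed *before* the forecast is known. Otherwise, it could be fitted to any portfolio.

To compare losses, define
$$\Delta(U,U')=\int_0^1\big(\mathrm{VaR}_t(U)-\mathrm{VaR}_t(U')\big)^+dt,\qquad d(U,U')=\Delta(U,U')+\Delta(U',U).$$
The quantity $\Delta$ satisfies the triangle inequality. It vanishes exactly when $U$ is smaller than $U'$ in first-order stochastic dominance. The quantity $d$ is the Wasserstein distance, so $d(U,U')\le\mathbb E|U-U'|$.

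The main idea is to split an arbitrary portfolio into a linear function of the forecast and a remainder. The matrix of the linear part comes from a fixed finite list. The remainder is so weakly related to the forecast that it can be held fixed while the forecast is redrawn, with little effect on the loss distribution. Replacing the matrix by its positive polar factor can only increase the mean return, and it leads to a rule of the form (3).

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The form $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. The vector $Z'$ is an independent copy of $Z$. Three standard facts will be used.

**(F1)** Minkowski's inequality in $L^{q/2}$ and (1) give $(\mathbb E|BZ|^q)^{1/q}\le K\|B\|_F$ for each real matrix $B$. Applying (1) once more,
$$\big(\mathbb E|\langle Z,BZ'\rangle|^q\big)^{1/q}\le K^2\|B\|_F .$$

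**(F2)** Distributions with a common bound on the second moment form a compact set for $d$. By compactness and the uniqueness of characteristic functions, for each $\varepsilon>0$ there is $T\ge1$ such that
$$\mathbb EU^2\le4,\quad \mathbb EU'^2\le4,\quad\int_{-T}^T|\mathbb Ee^{i\lambda U}-\mathbb Ee^{i\lambda U'}|\,d\lambda\le\frac1T\quad\Longrightarrow\quad d(U,U')\le\varepsilon .$$

**(F3)** Let $\gamma\sim\mathcal N(0,I/n)$ in $\mathbb R^n$, and let $\psi$ be $L$-Lipschitz. Then [13]
$$\operatorname{Var}\psi(\gamma)\le\tfrac1n\mathbb E|\nabla\psi(\gamma)|^2,\qquad \Pr\{|\psi(\gamma)-\mathbb E\psi(\gamma)|>t\}\le2e^{-nt^2/(2L^2)} .$$
A form $\langle\gamma,M\gamma\rangle$ with bounded $\|M\|$ is a difference of squares of two Lipschitz functions. Hence it also deviates from its mean by a fixed amount with exponentially small probability.

## 3 Key Formal Results

We start with forecasts of the form
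$$m=m_0+\tau\gamma,\qquad\gamma\sim\mathcal N(0,I/n),\qquad|m_0|\le K,\quad0<\tau\le K. \tag{4}$$
In the original coordinates, the covariance of $m$ is proportional to $V$, as in the prior of Black and Litterman [3]. The scaling keeps the largest Sharpe ratio, $|m|$, bounded with high probability. Two independent forecasts lie about $\sqrt2\,\tau$ apart, so the forecast is not a small perturbation of $m_0$.

**Theorem 3.1** *For $\varepsilon>0$, $q>2$, and $K\ge1$ there are positive constants $J,n_0,c_0,\theta_0$ with the following property. Let $n\ge n_0$, let (1) and (4) hold, and let $X$ be an affine subspace which meets the unit ball. Then there are $J$ mean-variance models, with solutions $x_j(m)$ on $X$, and random variables $Y_1,\dots,Y_J$ whose distributions do not depend on $m$, such that with probability at least $1-e^{-c_0n}$ over $m$:*

*(a) $|x_j(m)|\le1+\varepsilon$ and $d\big(f(x_j(m)),Y_j\big)\le\varepsilon$ for all $j$;*

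*(b) for every $x\in X$ with $|x|\le1$ there is $j$ with $\Delta\big(Y_j,f(x)\big)\le\varepsilon$.*

*If, in addition,*
$$\operatorname{Var}\langle Z,AZ\rangle\le\theta_0\,n\,\|A\|_F^2\quad\text{for all symmetric }A, \tag{5}$$
*then the matrices of all the models can be taken to be multiples of the covariance matrix.*

Statements (a) and (b) give $\Delta(f(x_j(m)),f(x))\le2\varepsilon$. The competitor $x$ may depend on $m$ in any way. Condition (5) holds for large $n$ if $Z$ has independent coordinates with bounded fourth moments, because the variance is then $O(\|A\|_F^2)$.

The proof uses two lemmas. Since (1) remains valid when $q$ is decreased, we assume $2<q\le3$. For a bounded function $w$, put
$$A(w)=\mathbb E\big[w(Z)ZZ^T\big],\qquad\text{so that}\quad\|A(w)\|\le\sup|w| .$$

**Lemma 3.1** *For $\delta>0$ there is a set $\mathcal A$ of symmetric matrices of norm at most 1, with cardinality bounded in terms of $\delta,q,K$, such that each $A(w)$ with $w$ real and $|w|\le1$ lies within Frobenius distance $\delta\sqrt n$ of $\mathcal A$.*

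**Proof of Lemma 3.1.** Put $\kappa=\langle Z,Z'\rangle^2/n$ and $h=\delta^2/9$. By (F1), $\mathbb E\kappa^{q/2}\le K^{2q}$. Hence $\mathbb E(\kappa-R)^+\le h$ for some $R=R(\delta,q,K)$.

The integral operator with kernel $\min(\kappa,R)$, acting on square-integrable functions of $Z$, has Hilbert-Schmidt norm at most $R$. So at most $R^2/h^2$ of its eigenvalues exceed $h$. Let $\Pi$ be the projection on the corresponding eigenfunctions. For real $v$ with $|v|\le2$,
$$\tfrac1n\|A(v)\|_F^2=\mathbb E[v(Z)v(Z')\kappa]\le4h+R\|\Pi v\|_2^2+4h .$$
Partition the unit ball of the range of $\Pi$ into a bounded number of cells of diameter at most $\sqrt{h/R}$. If $|w_1|,|w_2|\le1$ and $\Pi w_1,\Pi w_2$ lie in one cell, then $\|A(w_1)-A(w_2)\|_F^2\le9hn=\delta^2n$. Choose one $A(w)$ for each cell which occurs. $\diamond$

For a real function $a$ with $|a|\le1$, define
$$G_a(x)=\mathbb E\big[Z\,a(Z)e^{i\langle Z,x\rangle}\big],\qquad H_a(x)=\mathbb E\big[ZZ^Ta(Z)e^{i\langle Z,x\rangle}\big].$$
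The next lemma shows that, in a random direction, $G_a(x)$ behaves like $iH_a(x)x$, uniformly in $x$.

**Lemma 3.2** *Let $T,b\ge1$ and $\delta,\eta\in(0,1)$. Consider $k$ nonrandom triples $(B,a,H)$, where $B$ is a real matrix with $\|B\|\le b$, $H$ is a complex matrix with $\|H\|\le2$, and $a$ is a real function with $|a|\le1$ which vanishes for $|Z|^2>n/\eta$. Let*
$$\Xi=\sup\big|\langle B\gamma,\,G_a(x)-iHx\rangle\big|,$$
*where the supremum is over the triples and over all $x$ with $|x|\le T$ and $\|H_a(x)-H\|_F\le2\delta\sqrt n$, and $\sup\emptyset=0$. Then $\mathbb E\,\Xi\le6bT^2\delta$ for $n\ge n_1(\delta,\eta,k,q,K)$. Also, $\Xi$ is $3bT$-Lipschitz in $\gamma$.*

**Proof of Lemma 3.2.** Bessel's inequality gives $|G_a(x)|\le1$. Hence $|G_a(x)-iHx|\le3T$, which proves the Lipschitz bound.

Put $h=1/(\delta\sqrt n)$ and $\nu_x=\mathcal N(x,h^2I)$. For each triple define
$$\Psi(p)=\mathbb E\big[Z\,a(Z)e^{i\langle Z,p\rangle+h^2|Z|^2/2}\big]-iHp,\qquad p\in\mathbb R^n.$$
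For a standard normal vector $g$, write
$$e^{ih\langle Z,g\rangle+h^2|Z|^2/2}=1+ih\langle Z,g\rangle+\rho(Z,g).$$
The remainder $\rho$ is orthogonal to all affine functions of $g$, and
$$\mathbb E_g\,\rho(Z,g)\overline{\rho(Z',g)}=e^\omega-1-\omega,\qquad\omega=h^2\langle Z,Z'\rangle .$$
Therefore $\int\Psi\,d\nu_x=G_a(x)-iHx$. With $w(Z)=a(Z)e^{i\langle Z,x\rangle}$, we also have
$$\int|\Psi|^2d\nu_x=|G_a(x)-iHx|^2+h^2\|H_a(x)-H\|_F^2+\mathbb E\big[w(Z)\overline{w(Z')}\langle Z,Z'\rangle(e^\omega-1-\omega)\big].$$
Wherever the last integrand is nonzero, $|\langle Z,Z'\rangle|\le n/\eta$ and $|\omega|\le1/(\eta\delta^2)$. By (F1), the last term is at most
$$e^{1/(\eta\delta^2)}\,h^4\,(n/\eta)^{3-q}\,\mathbb E|\langle Z,Z'\rangle|^q=O(n^{1-q/2}).$$
Thus, for large $n$, we have $\int|\Psi|^2d\nu_x\le9T^2+4+1\le14T^2$ for all $x$ in the supremum.

Put $t=\delta n/(4b)$ and $\psi=t|\langle B\gamma,\Psi\rangle|-t^2b^2|\Psi|^2/n$. The modulus of $\langle B\gamma,\Psi\rangle$ is at most the largest of the four normal variables $\pm\mathrm{Re}\langle B\gamma,\Psi\rangle\pm\mathrm{Im}\langle B\gamma,\Psi\rangle$. Each has variance at most $2b^2|\Psi|^2/n$, so $\mathbb E_\gamma e^\psi\le4$. Let $\Sigma$ be the sum of $\int e^\psi d\nu_0$ over all triples. Then $\mathbb E\log\Sigma\le\log4k$.

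The relative entropy of $\nu_x$ with respect to $\nu_0$ equals $|x|^2/(2h^2)\le T^2\delta^2n/2$. The variational formula for relative entropy gives $\int\psi\,d\nu_x\le T^2\delta^2n/2+\log\Sigma$, simultaneously for all triples and all $|x|\le T$. Consequently,
$$\mathbb E\,\Xi\le\frac{T^2\delta^2n/2+\log4k}{t}+\frac{14\,tb^2T^2}{n}=\frac{11}2bT^2\delta+\frac{4b\log4k}{\delta n},$$
which proves the lemma. $\diamond$

**Proof of Theorem 3.1.** We may assume $\varepsilon\le1/3$. It is enough to obtain errors bounded by $(K+3)\varepsilon$. Call an event *typical* if its complement has exponentially small probability, with constants depending only on $\varepsilon,q,K$. Write $X=\{x:(I-P)x=z\}$, where $P$ is an orthogonal projection and $|z|\le1$.

*Step 1: choice of constants.* Take $T$ from (F2), and put
$$\eta=\min\Big\{\frac\varepsilon9,\frac1{41T^5}\Big\},\qquad\ell=\lceil\eta^{-2}\rceil,\qquad b=(1+\eta)^\ell,\qquad\delta=\eta/b^2 .$$
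Take $\mathcal A$ from Lemma 3.1 and add $I$ to it. A *move* replaces a matrix $B$ by $B\pm\eta D$, where $D=P$ or $D=PAB$ with $A\in\mathcal A$. Let $\mathcal B$ be the set of matrices obtained from $0$ by at most $\ell$ moves. Its cardinality is bounded independently of $n$. A move multiplies $1+\|B\|$ by at most $1+\eta$. Hence each $B\in\mathcal B$ satisfies $\|B\|\le b$, and by induction $B=PBP$.

By (F3), it is typical that $|\gamma|\le2$ and that, for all $A\in\mathcal A$ and $B\in\mathcal B$, the quantities
$$\langle z,\gamma\rangle,\quad\langle z,AB\gamma\rangle,\quad\langle m_0,B\gamma\rangle,\quad\langle\gamma,B\gamma\rangle-\tfrac1n\operatorname{tr}B,\quad\langle B\gamma,AB\gamma\rangle-\tfrac1n\operatorname{tr}B^TAB \tag{6}$$
are at most $\eta$ in absolute value. We restrict attention to this event.

*Step 2: decomposition of a portfolio.* Let $x\in X$ and $|x|\le1$. Starting from $B=0$, make moves as long as some move decreases $|x-B\gamma|^2$ by more than $\eta^2$. The process stops at some $B\in\mathcal B$. Put $u=B\gamma$ and $r=x-u$. Then $r\in X$, $|r|\le1$, and $|u|\le2$.

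For each available $D$ we have $|D\gamma|\le2$ and $|r\pm\eta D\gamma|^2\ge|r|^2-\eta^2$. Hence $|\langle r,D\gamma\rangle|\le3\eta$. Since $(I-P)r=z$, the bounds on (6) give
$$|\langle r,Au\rangle|\le4\eta\quad(A\in\mathcal A),\qquad\big|\langle\gamma,x\rangle-\tfrac1n\operatorname{tr}B\big|\le5\eta . \tag{7}$$
Expanding $|r+u|^2\le1$ and using $A=I$ in (6) and (7), we also obtain
$$|r|^2+\tfrac1n\|B\|_F^2\le1+9\eta\le1+\varepsilon. \tag{8}$$

*Step 3: the loss distribution.* Let $N$ be a standard normal variable independent of $Z$, and define
$$U(r,B)=\langle Z,r\rangle+\frac{|B^TZ|}{\sqrt n}N,\qquad Y(r,B)=U(r,B)-\langle m_0,r\rangle-\frac\tau n\operatorname{tr}B .$$
We claim that on one typical event, for all $x$ as in Step 2,
$$d\big(f(x),Y(r,B)\big)\le(K+1)\varepsilon. \tag{9}$$
For $|\lambda|\le T$, $0\le t\le1$, and $B\in\mathcal B$, put
$$a(Z)=\mathbf 1_{\{|Z|^2\le n/\eta\}}\exp\Big(-\frac{(1-t^2)\lambda^2|B^TZ|^2}{2n}\Big).$$
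Let $\Xi(\lambda,t)$ be the supremum of Lemma 3.2 for all triples $(B,a,A+iA')$ with $B\in\mathcal B$, the corresponding $a$, and $A,A'\in\mathcal A$. The lemma and (F3) show that typically
$$\int_{-T}^T\int_0^1\Xi(\lambda,t)\,dt\,d\lambda\le13T^3\eta. \tag{10}$$
This event does not depend on $x$.

Now fix $\gamma$, $x$, and the decomposition of Step 2. Put $x_t=\lambda(r+tu)$. Since $r+tu$ lies between $r$ and $x$, we have $|x_t|\le T$. Let $\Phi(t)=\mathbb E_Z[a(Z)e^{i\langle Z,x_t\rangle}]$. By Markov's inequality for $|Z|^2$, the value $\Phi(1)$ is within $\eta$ of $\mathbb Ee^{i\lambda\langle Z,x\rangle}$, and $\Phi(0)$ is within $\eta$ of $\mathbb Ee^{i\lambda U(r,B)}$. Differentiation gives
$$\Phi'(t)=i\lambda\langle u,G_a(x_t)\rangle+\frac{t\lambda^2}n\operatorname{tr}B^TH_a(x_t)B .$$
By Lemma 3.1, some $H=A+iA'$ satisfies $\|H_a(x_t)-H\|_F\le2\delta\sqrt n$. With this $H$,
$$\Phi'(t)=i\lambda\langle u,G_a(x_t)-iHx_t\rangle-\lambda^2\langle u,Hr\rangle+t\lambda^2\Big(\frac1n\operatorname{tr}B^TH_a(x_t)B-\langle u,Hu\rangle\Big).$$
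In modulus, the first term is at most $T\,\Xi(\lambda,t)$. The second is at most $8T^2\eta$ by (7). The third is at most $T^2(2b^2\delta+2\eta)=4T^2\eta$ by (6). Integrating and using (10),
$$\int_{-T}^T\big|\mathbb Ee^{i\lambda\langle Z,x\rangle}-\mathbb Ee^{i\lambda U(r,B)}\big|\,d\lambda\le28T^3\eta+13T^4\eta\le\frac1T .$$
The left side of (8) equals $\mathbb EU(r,B)^2$, so (F2) gives $d(\langle Z,x\rangle,U(r,B))\le\varepsilon$. By (6) and (7), the means of $f(x)$ and $Y(r,B)$ differ by at most $\eta+5K\eta\le K\varepsilon$. This proves (9).

*Step 4: passing to a positive matrix.* Put $S=(BB^T)^{1/2}+\varepsilon P$. Then $\operatorname{tr}S\ge\operatorname{tr}B$ and $\big||SZ|-|B^TZ|\big|\le\varepsilon|Z|$. Therefore
$$\Delta\big(Y(r,S),Y(r,B)\big)\le\varepsilon. \tag{11}$$
By (8), the pair $(r,S)$ belongs to the nonrandom family defined by
$$r\in X,\qquad S=S^T,\qquad\varepsilon P\preceq S\preceq(b+1)P,\qquad|r|^2+\tfrac1n\|S\|_F^2\le(1+2\varepsilon)^2 .$$
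On this family, $\mathbb EY(r,S)^2\le(2+4K)^2$. By (F2), the family contains $J=J(\varepsilon,K)$ pairs $(r_j,S_j)$ such that each $Y(r,S)$ is within distance $\varepsilon$ of some $Y_j=Y(r_j,S_j)$. Together with (9) and (11), this proves (b).

*Step 5: the models.* Put $W_j=\tau(S_j+I-P)^{-1}$ and $c_j=W_jr_j-m_0$. The optimality condition for (3) is $P(W_jx-m-c_j)=0$. Its solution in $X$ is
$$x_j(m)=r_j+S_j\gamma .$$
By (F3), it is typical that $|x_j(m)|\le1+3\varepsilon$ and that $\langle m,x_j(m)\rangle$ is within $\varepsilon$ of $\langle m_0,r_j\rangle+\frac\tau n\operatorname{tr}S_j$.

For $|\lambda|\le T$, the function $\gamma\mapsto\mathbb E_Ze^{i\lambda\langle Z,r_j+S_j\gamma\rangle}$ is $T(b+1)$-Lipschitz, and its mean is exactly $\mathbb Ee^{i\lambda U(r_j,S_j)}$. Integrate its absolute deviation from this mean over $\lambda\in[-T,T]$. The integral is Lipschitz in $\gamma$ and has expectation $O(n^{-1/2})$, so it is typically at most $1/T$. Now (F2) gives $d(f(x_j(m)),Y_j)\le2\varepsilon$, which proves (a).

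Finally, suppose that (5) holds with $\theta_0=\delta^2/4$. For real $|w|\le1$ and symmetric $A$,
$$\operatorname{tr}\big[A\,(A(w)-\mathbb E[w]I)\big]=\mathbb E\big[w\,(\langle Z,AZ\rangle-\operatorname{tr}A)\big]\le\tfrac12\delta\sqrt n\,\|A\|_F .$$
So $\mathcal A$ can be chosen to consist of multiples of $I$. Then $\mathcal B$ consists of multiples of $P$, and we restrict the family in Step 4 to such matrices. For $S_j=s_jP$, the matrix $W_j=(\tau/s_j)I$ gives the same rule. $\diamond$

We turn to CVaR with general constraints, such as nonnegative positions or bounds on hedges. Let $X$ be a nonempty closed convex set of permitted trades. Let the forecast $m(\xi)$ and the initial position $z(\xi)$ depend on factors $\xi\in\mathbb R^s$. The *instance* $\xi$ is the problem
$$\mathrm{CVaR}_\beta(x)\ \to\ \min_{x\in z(\xi)+X}. \tag{12}$$
For $\varepsilon,\beta\in(0,1)$, put $\eta=\varepsilon\beta(1-\beta)$ and $\varphi(t)=\eta\log(1+e^{t/\eta})$. We smooth the function in (2) as follows:
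$$F(v)=\alpha+\frac{\mathbb E\,\varphi(\langle Z,x\rangle-\alpha)}{1-\beta}+\frac\eta2|v|^2,\qquad v=(x,\alpha).$$
Denote by $v(\xi)$ the minimizer of $F(v)-\langle m(\xi),x\rangle$ on $(z(\xi)+X)\times\mathbb R$. Two solutions $v_1=v(\xi_1)$ and $v_2=v(\xi_2)$ define the strictly convex quadratic function
$$Q(v)=\langle\nabla F(v_2),v\rangle+\tfrac12\big\langle v-v_2,\nabla^2F(v_1)(v-v_2)\big\rangle. \tag{13}$$
Its minimum over $\alpha$ has the form $\frac12\langle x,Wx\rangle-\langle c,x\rangle+\text{const}$. This defines a mean-variance model.

**Theorem 3.2** *Let (1) hold with $q=3$, let the maps $m$ and $z$ be $K$-Lipschitz, and let $\xi,\xi_1,\xi_2$ be independent $\mathcal N(0,I/s)$ vectors in $\mathbb R^s$. Let $\hat x$ be the portfolio selected by the model (13) for the forecast $m(\xi)$ and the feasible set $z(\xi)+X$. Then*
$$\mathrm{CVaR}_\beta(\hat x)\le\mathrm{CVaR}_\beta(x)+\varepsilon(1+|x|^2)+\mathcal E\quad\text{for all }x\in z(\xi)+X, \tag{14}$$
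*where $\mathcal E\ge0$ and*
$$\mathbb E\,\mathcal E\le C\,\frac{\sqrt n}{s}.$$
*The constant $C$ is bounded by a polynomial in $K$, $1/\varepsilon$, $1/\beta$, and $1/(1-\beta)$.*

The matrix of this model has a simple meaning. With $v_1=(x_1,\alpha_1)$ and $p=\varphi''(\langle Z,x_1\rangle-\alpha_1)/(1-\beta)$,
$$W=\eta I+\mathbb E[pZZ^T]-\frac{\mathbb E[pZ]\,\mathbb E[pZ]^T}{\eta+\mathbb Ep}.$$
Apart from the regularization, it is a multiple of the covariance matrix of the scenarios near the loss threshold of the first solution. Such conditional covariances are known to give the local curvature of CVaR [2]. The theorem says that the same matrix serves instances far from the one where it was computed.

**Proof of Theorem 3.2.** Below, $C$ and $L$ denote constants with the stated polynomial bound. We identify $m$ and $z$ with $(m,0)$ and $(z,0)$ in $\mathbb R^{n+1}$. The vector $\tilde Z=(Z,-1)$ satisfies $\mathbb E\tilde Z\tilde Z^T=I$. It also satisfies (1) and (F1) with $2K$ in place of $K$. We have
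$$0\le\varphi(t)-t^+\le\eta,\qquad0\le\varphi''\le1/\eta,\qquad|\varphi'''|\le1/\eta^2 .$$
Thus $F$ is three times continuously differentiable, and $\eta I\preceq\nabla^2F\preceq\Lambda I$ with $\Lambda=\eta+1/((1-\beta)\eta)$. By Chebyshev's inequality, $\mathrm{VaR}_\beta(\langle Z,x\rangle)^2\le|x|^2/(\beta(1-\beta))$. Hence (2) gives
$$\mathrm{CVaR}_\beta(x)\le\min_\alpha F(x,\alpha)-\langle m,x\rangle\le\mathrm{CVaR}_\beta(x)+\varepsilon(1+|x|^2). \tag{15}$$

*Step 1: the solution is Lipschitz.* Adding the optimality conditions of two instances, we get
$$\big\langle\nabla F(v)-\nabla F(v')-(m-m'),\ (v-v')-(z-z')\big\rangle\le0 .$$
Therefore
$$\eta|v-v'|^2\le\Lambda|v-v'||z-z'|+|m-m'|\big(|v-v'|+|z-z'|\big).$$
So $v(\xi)$ is $L$-Lipschitz. Its Jacobian $D$ exists almost everywhere and has $s$ columns. Hence
$$\|DD^T\|_F\le L^2\sqrt s. \tag{16}$$

*Step 2: the Hessian varies little.* Put $H(\xi)=\nabla^2F(v(\xi))$, $M=H-\mathbb EH$, and $\Gamma=\frac1s\sum_{i=1}^s(\partial_iM)^2$. The matrix $M$ is symmetric, bounded, and Lipschitz, and
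$$\partial_iM=\frac1{1-\beta}\,\mathbb E_Z\big[\varphi'''(\langle\tilde Z,v\rangle)\,\langle\tilde Z,\partial_iv\rangle\,\tilde Z\tilde Z^T\big].$$
For any real matrix $B$, multiply two independent copies of this formula and sum over $i$. This gives
$$|\operatorname{tr}B\Gamma|\le\frac Cs\,\mathbb E_{Z,Z'}\big|\langle\tilde Z,DD^T\tilde Z'\rangle\langle\tilde Z,\tilde Z'\rangle\langle\tilde Z',B\tilde Z\rangle\big|\le\frac Cs\sqrt s\,\sqrt n\,\|B\|_F .$$
The last inequality follows from Hölder's inequality with three exponents equal to 3, (F1), and (16). Thus $\|\Gamma\|_F^2\le Cn/s$ almost everywhere.

Put $a_1=\mathbb E\operatorname{tr}M^4$ and $a_2=\mathbb E\|\Gamma\|_F^2$. Apply the variance bound in (F3), in dimension $s$, to the coordinates of $Mu$ for each fixed vector $u$. This gives $\mathbb EM^2\preceq\mathbb E\Gamma$, so $\|\mathbb EM^2\|_F^2\le a_2$. Applying the same bound to the entries of $M^2$,
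$$a_1\le a_2+\frac1s\sum_i\mathbb E\|M\,\partial_iM+\partial_iM\,M\|_F^2\le a_2+4\,\mathbb E\operatorname{tr}M^2\Gamma\le a_2+4\sqrt{a_1a_2}.$$
Consequently,
$$\mathbb E\operatorname{tr}M^4\le18a_2\le Cn/s. \tag{17}$$

*Step 3: the gradient is nearly affine along the solutions.* Fix $\xi_1$, and put $R(\xi)=\nabla F(v(\xi))-H(\xi_1)v(\xi)$. By (13),
$$e:=\nabla F(v(\xi))-\nabla Q(v(\xi))=R(\xi)-R(\xi_2).$$
The Jacobian of $R$ equals $\tilde MD$, where $\tilde M=M(\xi)-M(\xi_1)$. By (16),
$$\|\tilde MD\|_F^2=\operatorname{tr}\tilde M^2DD^T\le L^2\sqrt s\,(\operatorname{tr}\tilde M^4)^{1/2}.$$
Since $(\operatorname{tr}M^4)^{1/4}$ is a norm on symmetric matrices, $\mathbb E\operatorname{tr}\tilde M^4\le16a_1$. Apply (F3) to the coordinates of $R$, average over $\xi_1$, and use (17):
$$\mathbb E|e|^2\le\frac2s\,\mathbb E\|\tilde MD\|_F^2\le C\,\frac{\sqrt n}s. \tag{18}$$

*Step 4: the optimality gap.* Let $\hat v=(\hat x,\hat\alpha)$ minimize $Q-\langle m,\cdot\rangle$ in the instance $\xi$. Put $v=v(\xi)$ and $u=\hat v-v$. The optimality conditions of the two problems give
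$$0\le\langle\nabla F(v)-m,u\rangle\le\langle e,u\rangle-\langle u,H(\xi_1)u\rangle\le|e||u|-\eta|u|^2 .$$
Hence $|u|\le|e|/\eta$, and
$$\mathcal E:=F(\hat v)-F(v)-\langle m,u\rangle\le|e||u|+\tfrac12\Lambda|u|^2\le C|e|^2 .$$
Now (15) gives (14), and (18) bounds $\mathbb E\,\mathcal E$. $\diamond$

## 4 Application Examples

### 4.1 Minimum VaR and Minimum CVaR Portfolios without Normality

Consider the portfolio problems of [20], with short sales allowed and with a bound on volatility. The affine set $X$ may express the budget constraint and any other linear equalities. For a required return $R$, put
$$X(m)=\{x\in X:\ \langle m,x\rangle\ge R,\ |x|\le1\}.$$
The bound 1 fixes the unit in which losses are measured.

**Proposition 4.1** *Let $0<\varepsilon<\beta<1$, let (1) and (4) hold, let $X$ be an affine subspace meeting the unit ball, and let $n\ge n_0(\varepsilon,\beta,q,K)$. There are two mean-variance models, with solutions $x'(m)$ and $x''(m)$ on $X$, such that the following holds with probability at least $1-e^{-c_0n}$, where $c_0=c_0(\varepsilon,\beta,q,K)>0$. If $X(m)$ is not empty, then both solutions have volatility at most $1+\varepsilon$ and mean return at least $R-\varepsilon$, and*
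$$\mathrm{VaR}_{\beta-\varepsilon}(x'(m))\le\inf_{x\in X(m)}\mathrm{VaR}_\beta(x)+\varepsilon,\qquad\mathrm{CVaR}_\beta(x''(m))\le\min_{x\in X(m)}\mathrm{CVaR}_\beta(x)+\varepsilon .$$

**Proof.** Put $h=(1-\beta)\varepsilon/2$. If $\Delta(U,U')\le h^2$, then, for $h<t<1$,
$$\mathbb EU\le\mathbb EU'+h^2,\qquad\mathrm{CVaR}_\beta(U)\le\mathrm{CVaR}_\beta(U')+\frac{h^2}{1-\beta},\qquad\mathrm{VaR}_{t-h}(U)\le\mathrm{VaR}_t(U')+h. \tag{19}$$
The last inequality follows by restricting the integral defining $\Delta$ to $[t-h,t]$.

Apply Theorem 3.1 with accuracy $h^2$, and retain the indices with $\mathbb EY_j\le-R+h^2$. For $x\in X(m)$, the index supplied by (b) is retained. Among the retained indices, choose the first model to minimize $\mathrm{VaR}_{\beta-h}(Y_j)$ and the second to minimize $\mathrm{CVaR}_\beta(Y_j)$. If no index is retained, choose arbitrarily. These choices do not depend on $m$. Applying (19) once with (a) and once with (b) proves the proposition. $\diamond$

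### 4.2 Optimal Hedging: Stocks and Options

Theorem 3.2 is informative when $s/\sqrt n$ is large. The next example shows that this condition cannot be weakened. A book of stocks is hedged with quadratic contracts, which represent delta-neutral option positions. A good hedge depends quadratically on the book, while a mean-variance hedge is affine in it.

**Proposition 4.2** *Let $1/2<\beta<1$ and $A\ge1$. There are $\kappa>0$ and $s_0$ such that, whenever $s_0\le s\le A\sqrt n$, some family (12) satisfies the assumptions of Theorem 3.2 with $K=2$ and has the following property. For every mean-variance model, with probability at least $1/2$ over $\xi$, its solution $\hat x$ satisfies*
$$\mathrm{CVaR}_\beta(\hat x)\ge\mathrm{CVaR}_\beta(x)+\kappa\quad\text{for some feasible }x\text{ with }|x|\le2 .$$

In particular, for $\varepsilon\le\kappa/10$, no model chosen independently of $\xi$ can satisfy (14) with $\mathbb E\,\mathcal E<\kappa/4$.

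**Proof.** Put $k=\min\{s,\lfloor\sqrt n\rfloor\}\ge s/(2A)$, and let $g$ be standard normal in $\mathbb R^k$. Take as coordinates of $Z$ the variables $g_i$, $(g_i^2-1)/\sqrt2$, and $g_ig_j$ for $i<j$. For $k\ge3$ there are at most $n$ of them. Fill the remaining coordinates with independent standard normal instruments which are not held. Gaussian hypercontractivity for polynomials of degree two [11, Theorem 5.10] gives (1) with $q=3$ and $K=2$.

Let $m=0$. A portfolio is a pair $x=(a,M)$ with $M$ symmetric, and
$$f(x)=\langle a,g\rangle+\frac{\langle g,Mg\rangle-\operatorname{tr}M}{\sqrt2},\qquad|x|^2=|a|^2+\|M\|_F^2 .$$
The stock position is fixed at $a=(\xi_1,\dots,\xi_k)$, and $M$ is unrestricted. Multiplying all positions by $\sqrt{s/k}\in[1,\sqrt{2A}]$, we may assume that $a\sim\mathcal N(0,I/k)$. Then $|a|\to1$ in probability as $k\to\infty$.

Put $N=\langle a,g\rangle/|a|$. Let $\zeta>0$ be the standard normal $\beta$-quantile, and let $c_\beta=\mathbb E[N\mid N>\zeta]$. Then $\mathbb E[N^2-1\mid N>\zeta]=\zeta c_\beta$.

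*A good hedge.* For $M=-t\,aa^T/|a|$, the loss equals $|a|\big(N-t(N^2-1)/\sqrt2\big)$. Taking $\alpha=\zeta|a|$ in (2) and differentiating at $t=0$ bounds its CVaR by $|a|\big(c_\beta-t\zeta c_\beta/\sqrt2+o(t)\big)$. Fix a small $t\in(0,1)$. With probability tending to one, this hedge has $|x|\le2$ and CVaR at most $c_\beta-\kappa_1$, where $\kappa_1>0$ depends only on $\beta$.

*Two lower bounds.* By (2), CVaR is at least the conditional mean on any event of probability $1-\beta$. The event $\{N>\zeta\}$ gives
$$\mathrm{CVaR}_\beta(a,M)\ge c_\beta|a|+\frac{\zeta c_\beta}{\sqrt2}\,\frac{\langle a,Ma\rangle}{|a|^2}. \tag{20}$$
For a centered variable $U$, formula (2) also gives
$$\mathrm{CVaR}_\beta(U)\ge\mathrm{CVaR}_{1/2}(U)=\min_\alpha\mathbb E|U-\alpha|\ge\tfrac12\mathbb E|U| .$$
Since $(\mathbb EU^2)^2\le\mathbb E|U|\,\mathbb E|U|^3$, condition (1) implies
$$\mathrm{CVaR}_\beta(a,M)\ge\|M\|_F/16. \tag{21}$$

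*Mean-variance hedges.* The solution of (3) is affine in $a$, say $\hat M=M_0+\sum_ia_iM_i$. Put
$$\sigma^2=\mathbb E\|\hat M\|_F^2=\|M_0\|_F^2+\frac1k\sum_{i\ge1}\|M_i\|_F^2 .$$
Let $\Theta$ be the symmetrization of the array $(M_i)_{jl}$, $i\ge1$, so that $\|\Theta\|_F^2\le\sum_{i\ge1}\|M_i\|_F^2$. The formulas for normal moments give
$$\mathbb E\langle a,\hat Ma\rangle^2=\frac{(\operatorname{tr}M_0)^2+2\|M_0\|_F^2}{k^2}+\frac{6\|\Theta\|_F^2+9\sum_i\big(\sum_j\Theta_{ijj}\big)^2}{k^3}\le\frac{15\sigma^2}k .$$
The matrix $\hat M$ is a normal vector. In the principal axes of its covariance, let its coordinates have means $\mu_i$ and variances $\sigma_i^2$. For $\lambda>0$,
$$\big(\mathbb Ee^{-\lambda\|\hat M\|_F^2}\big)^{-2}=\prod_i(1+2\lambda\sigma_i^2)\exp\frac{2\lambda\mu_i^2}{1+2\lambda\sigma_i^2}\ge1+2\lambda\sigma^2 .$$
If $\sigma>0$, taking $\lambda=(h\sigma)^{-2}$ gives $\Pr\{\|\hat M\|_F\le h\sigma\}\le2h$ for each $h>0$. Therefore, with probability $1-O(k^{-1/6})$, uniformly over all models,
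$$|\langle a,\hat Ma\rangle|\le k^{-1/3}\sigma\le k^{-1/6}\|\hat M\|_F .$$
This is trivially true for $\sigma=0$.

If $\|\hat M\|_F\ge16c_\beta$, use (21). Otherwise, use (20). In both cases $\mathrm{CVaR}_\beta(\hat x)\ge c_\beta-o(1)$ with probability tending to one. Undoing the scaling proves the proposition with $\kappa=\kappa_1/(2\sqrt{2A})$. $\diamond$

## 5 Concluding Remarks

The paper showed that, for typical forecasts in a large market satisfying (1), the effect of non-normal returns on the optimal portfolio rule can be absorbed, up to a small error, into one matrix and one vector. With linear equality constraints and bounded volatility, this holds for both VaR and CVaR. For CVaR with bounded third moments, it holds with convex constraints, two solved instances determine the model, and $\sqrt n$ is the sharp order of the number of factors required.

The results have limitations. Theorem 3.1 proves existence only. It gives no efficient algorithm for finding the model for VaR, and its value of $n_0$ is very large. It does not cover inequality constraints on individual positions. The constants in Theorem 3.2 are polynomial but have not been optimized, and no numerical experiments were conducted. It remains to be determined how large a market must be for these effects to appear in practice.
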